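# Tail length and stability of algorithms for pseudomonotone equilibrium problems in ℝ^d

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a self-adaptive projection algorithm for solvable pseudomonotone equilibrium problems in $\mathbb R^d$ whose bifunction is of Lipschitz type, upper semicontinuous in the first variable and convex in the second. The iterates converge to a solution. For every $n$, the length of the trajectory after $u_n$ is at most $O(d^{27})$ times the distance from $u_n$ to the solution set. No error bound and no knowledge of the Lipschitz-type constants are needed. The best constant previously known to us for such an estimate is $d^{O(d)}$. We also prove that polynomial length is incompatible with Fejér monotonicity, even up to a constant factor. If a convergent deterministic first-order algorithm always satisfies $\|u_n-u_\infty\|\le\Lambda\operatorname{dist}(u_n,S)$, then on some smooth convex problem its trajectory has length at least $c\,2^{cd/\Lambda^2}$ times the initial distance, where $c>0$ is absolute.

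**Keywords.** Equilibrium problem; Fejér monotonicity; Finite length; Nested convex body chasing; Non-monotonic stepsize rule.

## 1. Introduction

Let $C\subset\mathbb R^d$ be nonempty, closed and convex, and let $f:C\times\mathbb R^d\to\mathbb R$ satisfy $f(y,y)=0$ on $C$. The equilibrium problem asks for $p\in C$ such that
$$f(p,y)\ge0\quad\text{for all }y\in C.\tag{EP}$$
We write $S$ for its solution set. Variational inequalities, convex minimization and Nash equilibria are special cases [2].

The extragradient method for (EP) [3] is Fejér monotone: its distance to every solution is nonincreasing. Its limit $u_\infty$ therefore satisfies
$$\|u_n-u_\infty\|\le\Lambda\operatorname{dist}(u_n,S)\quad\text{for all }n,\tag{1.1}$$
with $\Lambda=2$. We call (1.1) *$\Lambda$-stability*. It says that an iterate close to some solution is close to the final answer.

Fejér monotone methods may converge only weakly in Hilbert space [4]. Rehman, Kumam, Shehu, Ozdemir and Kumam [1] asked for a strongly convergent method that needs neither Lipschitz-type constants nor contractive mappings. Their algorithm combines a non-monotonic stepsize rule with a shrinking of the iterate toward the origin. The shrinking gives strong convergence but loses stability, since the algorithm can leave a solution that it has already reached.

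Once a problem is discretized, weak and strong convergence coincide, and the issue becomes quantitative. A natural measure of norm convergence is the length of the trajectory. One would like
$$\sum_{k\ge n}\|u_{k+1}-u_k\|\le\Lambda\operatorname{dist}(u_n,S)\quad\text{for all }n,\tag{1.2}$$
with $\Lambda$ independent of the problem. This contains both stability and finite length. Two lines of work give parts of it.

The first concerns self-contracted curves. By a theorem of Manselli and Pucci [5], successive projections onto nested convex sets satisfy (1.2) with $\Lambda=d^{O(d)}$; see [6] and [10, Theorem 1.3]. Gupta, Balakrishnan and Ramdas [7] give polynomial lower bounds for the length of gradient trajectories. We also recall an informal announcement by Bubeck and coworkers of exponentially long gradient flows, and claim no priority for that special case.

The second is nested convex body chasing [8, 9]. There the total length is $O(d\log d)$ times the *initial* distance [10], with further improvements in [11, 12]. These guarantees concern $n=0$ in (1.2), and they do not give stability.

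This leaves the following question. Can a method be stable and have short trajectories, with constants polynomial in the dimension, and how much Fejér monotonicity must it give up? We prove two results.

- Under (C1)–(C4) below, a method using the stepsize rule of [1] satisfies (1.2) with $\Lambda=O(d^{27})$ (Theorem 3.2). It rests on a rule for chasing nested convex sets that is polynomially competitive from every one of its own positions (Theorem 3.1).
- Every convergent deterministic $\Lambda$-stable first-order algorithm has, on some smooth convex problem, a trajectory of relative length at least $c\,2^{cd/\Lambda^2}$ (Theorem 4.1). Hence polynomial length requires $\Lambda=\Omega(\sqrt{d/\log d})$. For bounded $\Lambda\ge2$, the Manselli–Pucci bound is optimal up to a logarithmic factor in the exponent.

The exponent 27 is not optimized. The method uses projections and centroids of sets formed from all earlier cuts, and we make no claim about its practical speed.

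Several ingredients are borrowed. The cuts $\{f(y,\cdot)\le0\}$ go back to Iusem and Sosa [13]. Centroids are used for chasing in [10]. Lemma 3.3 is a packing estimate of Carleson type. The lower bound repeats the cube example of [8] at successively finer scales, in the spirit of Nash's twisting construction.

Section 2 collects the assumptions and three lemmas. Section 3 presents the algorithm and proves (1.2). Section 4 proves the lower bound.

## 2. Preliminaries

We use the conditions of [1], in their finite-dimensional form.

(C1) If $u,y\in C$ and $f(u,y)\ge0$, then $f(y,u)\le0$.

(C2) There are $c_1,c_2>0$ such that $f(u,z)\le f(u,y)+f(y,z)+c_1\|u-y\|^2+c_2\|y-z\|^2$ for all $u,y,z\in C$.

(C3) $f(\cdot,y)$ is upper semicontinuous on $C$ for each $y\in C$.

(C4) $f(u,\cdot)$ is convex for each $u\in C$, and $S\neq\emptyset$.

Closed balls are written $\mathbb B(z,r)$. The projection onto a closed convex set $K$ satisfies
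$$\|P_Kx-p\|^2+\|P_Kx-x\|^2\le\|x-p\|^2\qquad(p\in K).\tag{2.1}$$

**Lemma 2.1** (Grünbaum [14]). *If a closed convex subset $V'$ of a convex body $V$ does not contain the centroid of $V$, then $\operatorname{vol}V'\le0.64\operatorname{vol}V$.*

**Lemma 2.2** (Welch's inequality). *Unit vectors $v_1,\dots,v_n\in\mathbb R^d$ satisfy $n^2/d\le n+2\sum_{i<k}|\langle v_i,v_k\rangle|$.*

*Proof.* The Gram matrix has trace $n$ and rank at most $d$. Its squared Frobenius norm is therefore at least $n^2/d$, and its entries have modulus at most 1. □

**Lemma 2.3.** *Suppose that, for both $q=q^0$ and $q=q^1$, the numbers $\|y_i-q\|$, $0\le i\le n$, are at most $W$ and their upward increments sum to at most $W$. Then*
$$\sum_{i<n}|\langle y_{i+1}-y_i,\,q^1-q^0\rangle|\le6W^2.$$

*Proof.* Each of the two sequences has total variation at most $3W$, so the sequence of its squares has total variation at most $6W^2$. The $i$th increments of the two sequences of squares differ by $\pm2\langle y_{i+1}-y_i,q^1-q^0\rangle$. □

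## 3. Main results

### 3.1. A selection rule for nested convex sets

Nonempty closed convex sets $K_0\supset K_1\supset\cdots$ in $\mathbb R^d$ are revealed one at a time, and $x_0\in K_0$ is given. We must answer $K_t$ with a point $x_t\in K_t$.

Our rule keeps its current point $x$ as long as possible. The first revealed set that excludes $x$ is *pending* and is denoted by $K$. A *move* puts $x$ into $K$ and is said to *serve* $K$. Execution then waits for the next pending set. Fix
$$N=15000d,\quad \delta=\frac1{80N^2},\quad\gamma=N\delta,\quad G=30N^5\ln N,$$
$$A=200G,\quad Q=4NA,\quad M=20NQ.$$

**Algorithm 3.1.** Call Chase($\infty$), where the three procedures are as follows.

**Chase($r$).** Put $a=x$. While $\nu:=\operatorname{dist}(a,K)\le r$, perform the following *round*.

1. Let $\varrho$ be the least integer power of 2 with $\varrho\ge\nu$, and put $\varepsilon=\varrho/(3000QM)$. If this is the first round of the call with this $\varrho$, or if $K\cap\mathbb B(z,\delta\varrho)=\emptyset$, put $z=P_Ka$.
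2. Let $c$ be the centroid of $(K\cap\mathbb B(z,\delta\varrho))+\mathbb B(0,\varepsilon)$.
3. Run Drift($c,\varrho$), and then Guard($2\varrho/Q$).

**Guard($R$).** For $j=0,1,\dots$, perform a *stage* with $R_j=2^{-j}R$.

1. Put $b=x$. If $\operatorname{dist}(b,K)>R_j$, return from Guard.
2. Run Chase($R_j/16$). If now $\operatorname{dist}(b,K)>R_j$, end the stage. Otherwise move to $P_Kx$ and repeat this step.

**Drift($c,\varrho$).** Put $L_0=0$. For $k=1,2,\dots$, do the following.

1. If $\operatorname{dist}(c,K)>\varepsilon$, return. Otherwise put
$$\xi_{k-1}=x,\quad E_k=K,\quad w_k=P_Kx,\quad \hat c_k=P_Kc,\quad h_k=\|w_k-x\|,\quad L_k=L_{k-1}+h_k.$$
2. Move to the point $\chi_k\in[w_k,\hat c_k]$ with $\|\chi_k-w_k\|=\min\{h_k,\|\hat c_k-w_k\|\}$. This is *drift move $k$*.
3. If $\|\chi_k-c\|\le\varrho/Q$, return. We call this an *arrival*.
4. If there is a stalled interval $I$ with $t(I)=k$, choose a longest one, call it *active*, and run Guard($|I|/M$).

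The intervals in the last step are defined as follows. A *dyadic interval* is $I=(i\ell,(i+1)\ell]$ with an integer $i\ge0$ and $\ell\in\{\varepsilon,\varepsilon/2,\varepsilon/4,\dots\}$. For $i\ge1$, let $s(I)$ be the last index with $L_s\le(i-1)\ell$, and let $t(I)$ be the first index with $L_t\ge(i+1)\ell$. The interval is *stalled* if
$$\operatorname{dist}(\xi_{s(I)},E_{t(I)})\le\ell/(4M).$$

Informally, Chase follows the projection of its starting point at polynomial cost, but it may carry $x$ away from a solution that $x$ passed on the way. Drift detects that the sets have stopped advancing and passes control to Guard. Guard uses only smaller calls of Chase, and so limits how far they can carry $x$ away.

Every round begins with a move, because $\operatorname{dist}(c,K)\le\varepsilon$ when $c$ is chosen. Every stage that passes its first test also makes a move. Thus only finitely many instructions separate two moves, and the rule is well defined. By construction,

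> (R) a call of Chase or Guard returns only when the distance from its starting point to the pending set exceeds its argument.

Until Theorem 3.1 is proved, we fix a finite sequence of sets. The tree of calls is then finite. We prove the following estimates at every moment of a call. In them, $p$ is any point of the most recently served set, and "len" is the length travelled during the call.

For Chase($r$) started at $a$:
$$\mathrm{len}\le A\min\{r,\|a-p\|\},\qquad\|x-p\|\le\|a-p\|+5\delta r,\qquad\|x-a\|\le3r.\tag{3.1}$$

For Guard($R$) started at $b$:
$$\mathrm{len}\le Q\min\{R,\|b-p\|\},\qquad\|x-p\|\le\|b-p\|+\gamma R,\qquad\|x-b\|\le5R.\tag{3.2}$$

The proof is by induction on the tree. In Lemmas 3.1–3.5, all calls strictly inside the one considered are assumed to satisfy (3.1) and (3.2).

**Lemma 3.1.** *A stage of Guard calls Chase at most $N$ times, and (3.2) holds.*

*Proof.* Consider stage $j$ and put $r=R_j/16$. Let $y_0$ be its starting point and $y_1,y_2,\dots$ the results of its projection moves. By (R), $\|y_{i+1}-y_i\|>r$. By (3.1) and (2.1),
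$$\|y_{i+1}-q\|\le\|y_i-q\|+5\delta r$$
for every $q$ in the set served by $y_{i+1}$.

For $1\le n\le N$, the set served by $y_n$ contains a point within $16r$ of $y_0$. Since $5N\delta\le1$, all of $y_0,\dots,y_n$ lie within $17r$ of that point. Their diameter is thus at most $34r$.

Suppose that $y_N$ exists, and let $v_i$ be the direction of $y_{i+1}-y_i$. For $k<N$, apply Lemma 2.3 to $y_0,\dots,y_k$ with $q^0=y_k$, $q^1=y_{k+1}$ and $W=34r$. This gives $\sum_{i<k}|\langle v_i,v_k\rangle|\le6936$. Lemma 2.2 then gives $N\le13873d$, a contradiction.

Each projection move has length at most $37r$. So the stage has length at most $N(A+37)r\le2NAr$, stays within $37r$ of $y_0$, and increases $\|x-p\|$ by at most $5N\delta r$. Summing over the stages gives $\mathrm{len}\le QR/16$ and the last two estimates of (3.2).

If $\|b-p\|>R/16$, the first estimate follows. Otherwise, by (R), all moves so far belong to the first call of Chase, and $\mathrm{len}\le A\|b-p\|$. □

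Now fix a call of Drift. We say that *packing holds at length $\ell$* if every dyadic interval $I_0$ of length $\ell$ satisfies
$$\sum_{J\subset I_0,\ J\text{ active}}|J|\le N\ell.\tag{3.3}$$

**Lemma 3.2.** *Let $\ell$ be a dyadic length, put $\sigma=\ell/M$, and assume that packing holds at length $\ell/2$. Let $0\le s<t$. Suppose that drift move $t$ is made, move $s+1$ is not an arrival, and $L_{t-1}-L_s\le4\ell$. Suppose also that $p\in E_t$ and $\|\xi_s-p\|\le\sigma/4$.*

*Then there is a unit vector $e$ such that $p_k:=p+(L_k-L_s)e\in E_t$ for $s\le k\le t$, and the following hold.*

(a) *For $s<k\le t$, we have $h_k\le\sigma/2$ and $\|\chi_k-w_k-h_ke\|\le h_k/(100M)$.*

(b) *The Guards run after moves $s+1,\dots,t-1$ have radii less than $\sigma$, and these radii sum to at most $5N\sigma$.*

(c) *The numbers $\|\xi_k-p_k\|$ for $s\le k<t$, and $\|\chi_k-p_k\|$ for $s<k\le t$, are at most $\|\xi_s-p\|+\sigma/8$.*

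*Proof.* Put $c^*=P_{E_t}c$, so that $\|c^*-c\|\le\varepsilon$. We have $\|\chi_{s+1}-p\|\le\sigma/2$ and $\|\chi_{s+1}-c\|>\varrho/Q$. Hence
$$\|c^*-p\|\ge\varrho/(2Q)=1500M\varepsilon.$$
Let $e$ be the direction of $c^*-p$. Then $p+\lambda e\in E_t$ for $0\le\lambda\le5\ell$.

We argue by induction on $k$. Suppose that (c) holds for $\xi_{k-1}$. Then $h_k\le\sigma/2$, so $L_k-L_s\le5\ell$. Also $\|w_k-p_{k-1}\|\le\|\xi_{k-1}-p_{k-1}\|$.

The vector $\hat c_k-w_k$ differs from $c^*-p$ by at most $2\varepsilon+4\ell+\sigma/2\le7\varepsilon$. It is therefore longer than $h_k$, and its direction differs from $e$ by at most $14/(1500M)$. This proves (a), and shows that move $k$ increases the tracked distance by at most $h_k/(100M)$.

Suppose that $k<t$ and that a Guard follows, with active interval $J$. It returns with pending set $E_{k+1}$, which contains $p_k$. By (R), $|J|/M<\|\chi_k-p_k\|\le\sigma/2$.

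The right endpoint of $J$ lies in $(L_s,L_{t-1}]$. Hence all such $J$ lie in a fixed family of nine dyadic intervals of length $\ell/2$, and packing gives (b). By (3.2), each of these Guards increases the tracked distance by at most $\gamma|J|/M$.

All the increases together amount to at most
$$\frac{5\ell}{100M}+5N\gamma\sigma=\frac\sigma{20}+\frac\sigma{16}<\frac\sigma8.\tag{3.4}$$
This closes the induction. □

The next lemma is the central point. Interruptions can occur at arbitrarily many scales, but nested interruptions have nearly orthogonal displacements on average.

**Lemma 3.3.** *Packing holds at every dyadic length.*

*Proof.* There are finitely many active intervals, so packing holds at all small lengths. Fix $I_0$, and assume that packing holds at all lengths below $|I_0|$.

Call an active interval $J$ *complete* if drift move $t(J)+1$ is made. At most one active interval is not complete. For a complete $J$, put $\Delta_J=w_{t(J)+1}-\chi_{t(J)}$ and let $v_J$ be its direction. By (R), $\|\Delta_J\|>|J|/M$. We claim that every complete $I\subset I_0$ satisfies
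$$\sum_{J\subsetneq I,\ J\text{ complete}}|J|\,|\langle v_J,v_I\rangle|\le24|I|.\tag{3.5}$$

Write $I=(i\ell,(i+1)\ell]$, $\sigma=\ell/M$, $s=s(I)$, $t=t(I)$ and $p=P_{E_t}\xi_s$. Since $I$ is stalled, $h_{s+1}\le\sigma/4$, and so $L_{t-1}-L_s\le3\ell$. Lemma 3.2 applies and gives $L_t-L_s\le4\ell$.

Let $k_0$ be the first index with $L_{k_0}>i\ell$. Every $J$ in (3.5) has $k_0\le t(J)<t$.

The points $\chi_t$ and $\chi_t+\sigma v_I$ lie on the segment $[\chi_t,w_{t+1}]\subset E_t$. Put
$$q^0=(\chi_t-p_t)/4,\qquad q^1=q^0+\sigma v_I/4.$$
For $k_0\le k\le t$ we have $L_k-L_s>\ell\ge(L_t-L_s)/4$. Hence $(4p_k-p_t)/3\in[p,p_t]$. Since
$$p_k+q^0=\tfrac14\chi_t+\tfrac34\cdot\tfrac{4p_k-p_t}{3},$$
convexity gives $p_k+q^0\in E_t$. In the same way, $p_k+q^1\in E_t$.

Consider the sequence
$$\chi_{k_0}-p_{k_0},\quad w_{k_0+1}-p_{k_0},\quad\chi_{k_0+1}-p_{k_0+1},\quad\dots,\quad\chi_t-p_t.$$
Its terms have norm at most $\sigma/2$, so they lie within $\sigma$ of $q^0$ and $q^1$.

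The step from $\chi_k-p_k$ to $w_{k+1}-p_k$ increases the distance to either point by at most $\gamma$ times the radius of the intervening Guard, if there is one. This follows from (3.2) and (2.1). The following step has length at most $h_{k+1}/(100M)$. By (3.4), Lemma 2.3 applies with $W=\sigma$. The vectors $\Delta_J$ are among the steps, so $\sum_J|\langle\Delta_J,v_I\rangle|\le24\sigma$. This proves (3.5).

For $\tau\in I_0$, let $n(\tau)$ count the complete intervals contained in $I_0$ that contain $\tau$. These intervals are nested. Apply Lemma 2.2 to their vectors $v_J$, integrate over $\tau$, and use (3.5):
$$\frac1d\int_{I_0}n^2\le\int_{I_0}n+48\int_{I_0}n.$$
By the Cauchy–Schwarz inequality, $\int_{I_0}n\le49d|I_0|$. Adding the one possible incomplete interval gives (3.3). □

**Lemma 3.4.** *If $\|\xi_0-c\|+\varepsilon\le5\varrho$, then the drift moves have total length at most $40\varrho$, and the radii of the Guards run by Drift sum to at most $\varrho/Q$.*

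*Proof.* The active intervals with $t(J)\le k$ lie in $(0,L_k]$. Applying (3.3) to the maximal dyadic subintervals of $(0,L_k]$ shows that the corresponding radii sum to at most $NL_k/M$.

Let $T$ be the last drift move, and put $c^*=P_{E_T}c$. A move $k<T$ is not an arrival. Hence $\|w_k-\hat c_k\|\ge8\varepsilon$ and $\chi_k=(1-\lambda)w_k+\lambda\hat c_k$, where $\lambda=h_k/\|w_k-\hat c_k\|$. Since $\|\hat c_k-c^*\|\le2\varepsilon$,
$$\|\chi_k-c^*\|\le\|w_k-c^*\|-\lambda(\|w_k-\hat c_k\|-4\varepsilon)\le\|\xi_{k-1}-c^*\|-h_k/2.$$
The Guards before move $T$ add at most $\gamma NL_{T-1}/M\le L_{T-1}/4$ to the distance from $c^*$. Therefore
$$h_T\le\|\xi_{T-1}-c^*\|\le5\varrho-L_{T-1}/4,$$
and $L_T\le20\varrho$. Finally, move $k$ has length at most $2h_k$, and $20N/M=1/Q$. □

**Lemma 3.5.** *Chase satisfies (3.1). During a round, it also satisfies $\|x-a\|\le3\nu$.*

*Proof.* We first count the rounds with a given $\varrho$. A completed round ends with $\operatorname{dist}(c,K)>\varepsilon$. Indeed, either Drift returned for this reason, or it arrived and (R) applies to Guard($2\varrho/Q$).

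While $z$ is unchanged, Lemma 2.1 therefore shrinks the volume of the body in Step 2 by a factor $0.64$ per round. That body contains a ball of radius $\varepsilon$ and lies in a ball of radius $\varrho$. Moreover $\varrho/\varepsilon\le N^{18}$.

By (2.1), each change of $z$ increases $\|z-a\|^2\le\varrho^2$ by at least $\delta^2\varrho^2$. So the number of rounds with this $\varrho$ is at most
$$(1+\delta^{-2})(1+54d\ln N)\le G.$$

We now use induction on the rounds. At the start of a round, $\|x-a\|\le3\varrho$ and $\|c-a\|\le(1+2\delta)\varrho$. Lemma 3.4 applies. The radii of all Guards run by this round or by its Drift sum to at most $3\varrho/Q$, and the round has length at most $43\varrho$.

Summing over the powers of two up to $\varrho<2\nu$ gives $\mathrm{len}\le86G\varrho\le A\nu$. Once the round has made its first move, $\nu\le\min\{r,\|a-p\|\}$. This proves the first estimate.

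Each target satisfies
$$\|\hat c_k-p\|\le\|c-p\|\le\|z-p\|+2\delta\varrho\le\|a-p\|+2\delta\varrho.$$
Projections do not increase $\|x-p\|$, and drift moves are convex combinations of projections and targets. The radii of the Guards so far sum to at most $6G\varrho/Q$. Hence
$$\|x-p\|\le\|a-p\|+2\delta\varrho+6\gamma G\varrho/Q\le\|a-p\|+5\delta\nu.$$

Just after drift move $k$, take $p=\hat c_k$ in this estimate. Since $\|\hat c_k-a\|\le(1+6\delta)\nu$, we get $\|\chi_k-a\|\le2.5\nu$. The Guards that follow add at most $15\varrho/Q\le\nu/2$. Thus $\|x-a\|\le3\nu\le3r$. □

This completes the induction, so (3.1) and (3.2) hold for every call.

**Theorem 3.1.** *There is an absolute constant $c_0$ such that, for every nested sequence of nonempty closed convex sets in $\mathbb R^d$, Algorithm 3.1 satisfies*
$$\sum_{k=n}^{T-1}\|x_{k+1}-x_k\|\le c_0d^{27}\operatorname{dist}(x_n,K_T)\qquad\text{for all }0\le n<T.$$

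*Proof.* Stop the sequence at $K_T$ and fix $p\in K_T$. By (R), a call of Chase or Guard whose starting point is no farther from $p$ than its argument never returns. "Remaining length" will mean the length travelled until the end of the whole run.

**Claim 1.** *If Chase($r$) returns at distance $D'\le7r$ from $p$, then the remaining length is at most $32QD'$.*

The caller is a stage of Guard with $R_j=16r$. Suppose first that $D'\le r/2$. After at most one projection move, Chase($r$) or Chase($r/2$) starts within $D'$ of $p$ and never returns. The remaining length is at most $(1+A)D'$.

Suppose that $D'>r/2$. By Lemma 3.1, the stage can end only within $7r+5N\delta r\le8r=R_{j+1}$ of $p$. The next stage then passes its first test and never ends. The stages from $j$ onward form a run of Guard($R_j$), so their length is at most $16Qr\le32QD'$.

**Claim 2.** *Suppose that Drift($c,\varrho$) is at Step 1 and $\|x-p\|\le D'$, where $0<8MD'\le\varepsilon$. Then the remaining length is at most $200QMD'$.*

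Let $\ell$ be the least dyadic length with $\ell\ge8MD'$, and put $\sigma=\ell/M$. Let $s$ be the number of drift moves already made. Put $I=(i\ell,(i+1)\ell]$, where $i$ is least with $(i-1)\ell\ge L_s$. Then $(i+1)\ell<L_s+3\ell$.

If there is no further drift move, go directly to the last paragraph of this argument. Otherwise, let $t$ be the last drift move with $L_{t-1}<(i+1)\ell$. By Lemma 3.2,
$$L_t-L_s\le4\ell,\qquad\|\chi_t-p\|\le5\ell,$$
and the length up to $\chi_t$ is at most $8\ell+5NQ\sigma\le9\ell$. These bounds are immediate if move $s+1$ is an arrival.

There is no drift move $t+1$. If there were, then $t=t(I)$, and Lemma 3.2 would apply to $s$ and $t+1$. Part (c) would give $\operatorname{dist}(\xi_{s(I)},E_t)\le\sigma/4$, so $I$ would be stalled. A Guard of radius at least $\sigma$ would then follow move $t$, contradicting part (b).

A Guard may follow move $t$. Its length is at most $5Q\ell$. If it returns, its radius was less than $5\ell$, so it returns within $6\ell$ of $p$. Next, Guard($2\varrho/Q$) starts within $6\ell\le2\varrho/Q$ of $p$. It never returns and has length at most $6Q\ell$. The total is at most $12Q\ell$, and $\ell<16MD'$. This proves Claim 2.

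Now consider a moment just before a move, and put $D=\|x-p\|>0$. Among the unfinished calls of Chase, take the innermost one with $r\ge D$. The initial call shows that one exists. Let $a$ be its starting point. If it ever returns, then by (3.1) it does so within $D+6r\le7r$ of $p$, and Claim 1 applies.

Either the next move is one of its own drift moves, or control is inside a Guard run by it or by its Drift. In the second case, let $R_j$ be the current stage radius of that Guard.

- If $R_j\ge16D$, then no Chase is running in this stage, by our choice of the innermost call. The next move is a projection, followed by a Chase that never returns. The remaining length is at most $(1+A)D$.
- If $R_j<16D$, the rest of this Guard has length at most $16QD$ and displaces $x$ by at most $10R_j\le160D$.

Put $D'=161D$. At the cost of $16QD$, we may thus assume that $\|x-p\|\le D'$ and that the chosen Chase is either returning or at Step 1 of one of its calls Drift($c,\varrho$). Claim 1 covers the first case. Claim 2 covers the second when $8MD'\le\varepsilon$.

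In the remaining case, $\varrho<24000QM^2D'$. Lemma 3.5 gives
$$\|a-p\|\le3\varrho+D'=O(QM^2D).$$
The length of the chosen Chase is at most $A\|a-p\|$. If it returns, then $r<\|a-p\|$, and Claim 1 bounds what follows by $224Q\|a-p\|$.

In every case the remaining length is $O(Q^2M^2D)$. Since $Q^2M^2=O(N^{26}\ln^4N)=O(d^{27})$, the theorem follows by taking $p=P_{K_T}x_n$. □

### 3.2. The algorithm for equilibrium problems

**Algorithm 3.2.**

**Step 0.** Choose $u_0\in C$, $\zeta_0>0$, $\mu\in(0,1)$ and a summable sequence $\varphi_n\ge0$. Start Algorithm 3.1 with $K_0=C$ and $x_0=u_0$.

**Step 1.** Compute $y_n=\arg\min_{y\in C}\{\zeta_nf(u_n,y)+\frac12\|u_n-y\|^2\}$.

**Step 2.** Put $K_{n+1}=\{p\in K_n:f(y_n,p)\le0\}$. Let $u_{n+1}$ be the answer of Algorithm 3.1 to $K_{n+1}$.

**Step 3.** Put
$$\theta_n=f(u_n,u_{n+1})-f(u_n,y_n)-f(y_n,u_{n+1}),\qquad s_n=\|u_n-y_n\|^2+\|u_{n+1}-y_n\|^2,$$
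and
$$\zeta_{n+1}=\begin{cases}\min\{\zeta_n+\varphi_n,\ \mu s_n/(2\theta_n)\}&\text{if }\theta_n>0,\\ \zeta_n+\varphi_n&\text{otherwise.}\end{cases}$$
Increase $n$ by one and repeat from Step 1.

**Theorem 3.2.** *Under (C1)–(C4), the sequence $\{u_n\}$ converges to a point of $S$, and*
$$\sum_{k\ge n}\|u_{k+1}-u_k\|\le c_0d^{27}\operatorname{dist}(u_n,S)\qquad\text{for every }n\ge0.\tag{3.6}$$
*Moreover, $\sum_n\|u_n-y_n\|<\infty$.*

*Proof.* The sets $K_n$ are closed and convex, and they contain $S$ by (C1). Theorem 3.1 gives (3.6). Hence $u_n\to u_\infty\in C$.

As in [1, Lemma 3.1], (C2) gives $\zeta_n\ge\min\{\zeta_0,\mu/(2\max\{c_1,c_2\})\}$. Since $\zeta_{n+1}\le\zeta_n+\varphi_n$, the stepsizes have a positive limit.

The optimality condition in Step 1 gives
$$\zeta_n\big(f(u_n,y)-f(u_n,y_n)\big)\ge\langle u_n-y_n,\,y-y_n\rangle\qquad(y\in C).\tag{3.7}$$
Take $y=u_{n+1}$. As $f(y_n,u_{n+1})\le0$,
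$$\tfrac12\big(s_n-\|u_{n+1}-u_n\|^2\big)\le\zeta_n\theta_n\le\frac{\mu\zeta_n}{2\zeta_{n+1}}s_n.$$
Thus $(1-\mu\zeta_n/\zeta_{n+1})s_n\le\|u_{n+1}-u_n\|^2$, and the coefficient tends to $1-\mu>0$. It follows that $\sum_n\|u_n-y_n\|<\infty$ and $y_n\to u_\infty$.

By (C2) and (3.7), for $y\in C$,
$$f(y_n,y)\ge\zeta_n^{-1}\langle u_n-y_n,y-y_n\rangle-c_1\|u_n-y_n\|^2-c_2\|y_n-y\|^2.$$
Condition (C3) yields $f(u_\infty,y)\ge-c_2\|u_\infty-y\|^2$. Apply this at $u_\infty+t(y-u_\infty)$ and use convexity. We obtain $f(u_\infty,y)\ge-c_2t\|u_\infty-y\|^2$ for $0<t\le1$. Hence $u_\infty\in S$. □

Taking $f(u,y)=\langle F(u),y-u\rangle$ gives the following case, in which every cut is a half-space or the whole space.

**Corollary 3.1.** *Let $F:C\to\mathbb R^d$ be pseudomonotone and Lipschitz continuous, and suppose that its variational inequality has a solution. Then Algorithm 3.2, with $y_n=P_C(u_n-\zeta_nF(u_n))$, converges to a solution and satisfies (3.6).*

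## 4. A lower bound for stable algorithms

Let $\mathcal P_d$ consist of the problems with $C=\mathbb R^d$ and $f(u,y)=\langle\nabla\Phi(u),y-u\rangle$, where $\Phi$ is convex, attains its minimum and has a 1-Lipschitz gradient. They all satisfy (C1)–(C4).

A *deterministic first-order algorithm* starts at $u_0=0$. It forms each iterate after finitely many adaptively chosen queries, each of which returns $\Phi(u)$ and $\nabla\Phi(u)$. Its memory, stepsizes, inertia and query points are unrestricted. Algorithm 3.2, started at the origin, is of this kind.

We first study a game with a parameter $\Lambda\ge1$. An adversary presents nested nonempty compact convex sets $K_t$. The player chooses $x_t\in K_t$ subject to
$$\|x_t-x_s\|\le\Lambda\operatorname{dist}(x_s,K_t)\qquad(s<t).\tag{4.1}$$
The *forced length* is $\sum_{t\ge1}\operatorname{dist}(x_{t-1},K_t)$.

**Lemma 4.1.** *Let $m=\lceil(144\Lambda)^2\rceil$. For each $j\ge0$ there are an integer $T_j$ and an adversary in $\mathbb R^{1+jm}$ with the following properties. Its set $K_0$ contains $0$ and has diameter less than 2. It uses at most $T_j$ further sets. Against every player, the forced length is at least $2^{j-1}$.*

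*Proof.* For $j=0$, present $[0,1]$ and then the endpoint farther from $x_0$.

Given the adversary for $j$, write points of the enlarged space as $(x,y)$ with $y\in\mathbb R^m$. For a small $\rho>0$, put
$$Z=[-\rho,\rho]^m,\qquad\kappa=\frac1{4\Lambda\sqrt m},\qquad w=\frac{2\rho}\kappa.$$
We choose $\rho$ so that $w\le1$, $\operatorname{diam}(K_0\times Z)<2$ and $9wT_j\le2^{j-1}$.

We present the sets $K_t\times Z$ prescribed by the old adversary and insert further sets between them. The $x$-components of the answers to the sets $K_t\times Z$ satisfy (4.1), so the old strategy applies.

Consider the passage from $K\times Z$ to $K'\times Z$, beginning with $x$-component $\bar x$. Put $\hat x=P_{K'}\bar x$ and $h=\|\hat x-\bar x\|$. If $h<3w$, insert nothing. Otherwise define
$$z(x)=\langle x-\bar x,\hat x-\bar x\rangle/h,$$
so that $K'\subset\{z\ge h\}$. As long as the player is at a point $(x^\circ,y^\circ)$ with $z^\circ:=z(x^\circ)\le h-3w$, perform the following two-part cycle.

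*First part.* For $i=1,\dots,m$, choose $\sigma_i\in\{-1,1\}$ with $\sigma_iy_i\le0$ at the player's current point, and add the constraint
$$\sigma_iy_i+\kappa(z-z^\circ)\ge\rho.\tag{4.2}$$
The point $(x^\circ,\rho\sigma)$ remains feasible, and it is within $2\rho\sqrt m$ of $(x^\circ,y^\circ)$. By (4.1), the player keeps
$$|z-z^\circ|\le2\Lambda\rho\sqrt m=\rho/(2\kappa)=w/4.$$
Each new constraint is therefore violated by at least $\rho/2$, and it forces length at least $\rho/3$.

*Second part.* While the player's value $z'$ of $z$ is below $z^\circ+w$, add the constraint $z\ge z'+w^2/\Lambda$. The segment from the player's point to $(\hat x,0)$ is feasible before this cut. It has length less than 2, and $z$ increases along it by at least $2w$. So the new set is within $w/\Lambda$ of the player, who moves by at most $w$.

After boundedly many steps, $z'\in[z^\circ+w,z^\circ+2w]$. Add the constraint $z\ge z'$. All the constraints (4.2) are now redundant, so the current set is $(K\cap\{z\ge z'\})\times Z$. It contains $K'\times Z$, and the cycle can be repeated.

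When $z>h-3w$, present $K'\times Z$. Each cycle advances $z$ by between $w$ and $2w$. The number of inserted sets is thus bounded independently of the player, and the forced length of the passage is at least
$$\frac{m\rho}3\cdot\frac{h-3w}{2w}=\frac{\sqrt m}{48\Lambda}(h-3w)\ge3(h-3w).$$
The last bound is trivially valid when $h<3w$. Summing over the passages gives at least $3\cdot2^{j-1}-9wT_j\ge2^j$. □

**Theorem 4.1.** *Let $d\ge2$ and $\Lambda\ge1$. Suppose that a deterministic first-order algorithm converges to a solution and satisfies (1.1) on every problem in $\mathcal P_d$. Then there is a problem in $\mathcal P_d$ with $\operatorname{dist}(u_0,S)\le3$ and*
$$\sum_{n\ge0}\|u_{n+1}-u_n\|\ge\frac14\,2^{\lfloor(d-2)/m\rfloor},\qquad m=\lceil144^2(\Lambda+1)^2\rceil.$$

*Proof.* Put $j=\lfloor(d-2)/m\rfloor$. Take the adversary of Lemma 4.1 with parameter $\Lambda+1$, and regard its sets as subsets of $\mathbb R^{d-1}$. We use the last coordinate to keep the problem undetermined after any finite number of queries. We may assume that the algorithm queries each of its iterates.

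*Answering queries.* We maintain a nonnegative, convex, 1-Lipschitz function $g$ with zero set $K_t\times J$, where $J$ is a nondegenerate compact interval. Initially $g=\operatorname{dist}(\cdot,K_0\times[0,1])$. Queries are answered using the Moreau envelope
$$\Phi(u)=\min_v\{g(v)+\tfrac12\|u-v\|^2\}.$$
It is convex, has the same minimizers as $g$, and has the 1-Lipschitz gradient $u-\operatorname{prox}_g(u)$. We keep $g>0$ on the finite set $Y$ of proximal points of past queries.

To shrink the zero set to a smaller convex compact set $V$, replace $g$ by $\max\{g,\eta\operatorname{dist}(\cdot,V)\}$. For small $\eta\in(0,1]$, the values on $Y$ do not change. Since $g$ has only increased elsewhere, all earlier answers remain valid.

Before answering a new query $u$, use this operation to replace $J$ by a nondegenerate compact subinterval that has at most half its length and omits the last coordinate of $\operatorname{prox}_g(u)$. As $\eta\to0$, the new proximal point tends to the old one. For small $\eta$ it lies outside the new zero set, so $g$ remains positive on $Y$.

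*Extracting a player.* Imagine continuing in this way forever with $K_t$ fixed. The functions increase to a finite convex function with zero set $K_t\times\{\tau_t\}$, and its envelope $\Phi_t$ is consistent with every answer. On $\Phi_t$, the algorithm converges to a point $(x_t,\tau_t)$. We give $x_t\in K_t$ to the adversary as the player's answer.

If the next set contains $x_t$, we keep the same problem and answer $x_t$ again. Otherwise put
$$h_t=\operatorname{dist}(x_t,K_{t+1})>0,\qquad\beta_t=\frac{h_t}{4\Lambda+4}.$$
Choose $n_t$, larger than all indices chosen earlier, so that $\|u_{n_t}-(x_t,\tau_t)\|\le\beta_t$ and so that $|J|\le\beta_t$ when $u_{n_t}$ is produced. Keep the construction only up to that moment. Shrink the zero set to $K_{t+1}\times J$, and continue.

Every later problem $\Phi_k$ produces the same iterate $u_{n_t}$, and $|\tau_k-\tau_t|\le\beta_t$. By (1.1),
$$\|x_k-x_t\|\le\beta_t+\Lambda\big(\operatorname{dist}(x_t,K_k)+2\beta_t\big)\le(\Lambda+1)\operatorname{dist}(x_t,K_k).$$
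Repeated answers preserve this inequality, because the sets are nested. The answers therefore obey the rules of the game, and $\sum_th_t\ge2^{j-1}$.

On the last problem constructed, the trajectory passes in order within $\beta_t$ of the points $(x_t,\tau_t)$ and converges to the last such point. Its length is at least
$$\sum_t(h_t-2\beta_t)\ge2^{j-2}.$$
Its solution set lies in $K_0\times[0,1]\subset\mathbb B(0,3)$. □

**Remark 4.1.** A convergent algorithm with $\|u_k-p\|\le\Gamma\|u_n-p\|$ for all $k\ge n$ and $p\in S$ is $(1+\Gamma)$-stable. Thus every deterministic first-order method that is Fejér monotone on $\mathcal P_d$, exactly or up to a fixed factor, and that converges to a solution has exponentially long trajectories on some problems. By Theorems 3.2 and 4.1, the stability constant needed for polynomial length lies between $\Omega(\sqrt{d/\log d})$ and $O(d^{27})$. We have not determined its exact order.
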